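\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Linear Convergence of Natural Policy Gradient Methods\\
to the Transfer Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the natural policy gradient (NPG) and Q-NPG methods with log-linear
policies in discounted Markov decision processes with effective horizon $H$.
The linear rate of Yuan, Du, Gower, Lazaric and Xiao holds up to an error floor
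that exceeds the floor $F=2H\epsilon$ of Agarwal, Kakade, Lee and Mahajan by the
product of a distribution mismatch coefficient and a concentrability coefficient.
They asked whether this loss can be avoided. We show that it can, by changing only
the step sizes and selecting an iterate. After $K$ iterations, the gap of Q-NPG to
any comparator policy is at most
$F\bigl(1+3\sqrt{HCD/K}\bigr)$ plus a term that decays as $e^{-\Omega(K/H)}$.
Here $C$ is a concentrability coefficient and $D$ bounds the initial divergence.
Thus concentrability costs an additive number of iterations, independent of
$\epsilon$, and does not affect the floor. We prove such a bound for every moment
$r\ge2$ of the density ratio, and show that its concentrability term is optimal,
up to an absolute constant, among all prescribed step size sequences. Without
concentrability, linear convergence is impossible, and the best rate against an
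optimal policy is $\Theta(1/K)$.

\paragraph{keywords} natural policy gradient, log-linear policy, transfer error,
concentrability, lower bound.
\end{abstract}

\tableofcontents

\section{Introduction}

The natural policy gradient (NPG) method \citep{kakade2001} alternates between
fitting a linear critic and moving the policy parameter along the fitted
coefficients. When the critic is inexact, a guarantee has two parts: a term that
vanishes with the number $K$ of iterations, and an error floor.

For log-linear policies and mean-square errors, existing analyses improve one part
at the expense of the other. \citet{agarwal2021} obtain a floor $F$ that involves
the critic only at the states visited by the comparator policy, but their rate is
$O(1/\sqrt K)$. \citet{yuan2023} obtain a linear rate from geometrically
increasing step sizes, but their floor is $F(1+\vartheta_\rho\sqrt{C_\rho})$. The
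mismatch coefficient $\vartheta_\rho$ is at least the effective horizon, and both
it and the concentrability coefficient $C_\rho$ can grow with the number of
states. In their Section~5.2, \citet{yuan2023} ask whether a linear rate is
compatible with a floor of the size of $F$. \citet{alfano2023} ask whether a
linear rate is possible with no concentrability coefficient at all.

For Q-NPG with prescribed step sizes and bounded transfer error, we answer the
first question positively and the second negatively. The positive answer rests on
separating two effects of the critic's error. At the comparator's states, the
error biases the update. Elsewhere it matters only because it can make the value
function increase, and this effect is quadratic in the error and linear in the
step size. If the step sizes stop growing at a suitable level, the second effect
stays below the first.

\subsection{Outline and Contributions}

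Sections~\ref{sec:prelim} and~\ref{sec:cfa} fix the notation and the algorithms.
Section~\ref{sec:transfer} contains our main result, Theorem~\ref{thm:main}, which
gives linear convergence of Q-NPG to a floor arbitrarily close to $F$. It is
followed by a version with purely geometric step sizes that needs no knowledge of
the error level (Theorem~\ref{thm:geo}), a bound for the last iterate
(Theorem~\ref{thm:last}), and an $O(1/K)$ rate without concentrability
(Theorem~\ref{thm:sub}). Section~\ref{sec:lower} gives two lower bounds
(Theorems~\ref{thm:lower} and~\ref{thm:nocov}). Section~\ref{sec:npg} treats NPG
under bounded approximation error. All proofs are in the appendices.

\section{Preliminaries on Markov Decision Processes}\label{sec:prelim}

An MDP has finite state and action sets $\cS$ and $\cA$, a transition kernel,
costs $c(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. We write
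$H=1/(1-\gamma)$. For a policy $\pi$, let $V_s(\pi)$ and $Q_{s,a}(\pi)$ be the
expected discounted costs from $s$ and from $(s,a)$. Both lie in $[0,H]$. Let
$A_{s,a}(\pi)=Q_{s,a}(\pi)-V_s(\pi)$, and let $P_\pi$ be the state transition
matrix. Distributions are row vectors, functions on $\cS$ are column vectors, and
vector inequalities are componentwise. We minimize $V_\rho(\pi)=\rho V(\pi)$ for a
given state distribution $\rho$.

\paragraph{Visitation probabilities.}
For a state distribution $\mu$, let $d^\pi(\mu)=H^{-1}\mu(I-\gamma P_\pi)^{-1}$.
For a state-action distribution $\nu$, let
\[
\tilde d^{\,\pi}_{s,a}=H^{-1}\sum_{t\ge0}\gamma^t\,
{\Pr}^\pi\bigl(s_t=s,\,a_t=a\mid(s_0,a_0)\sim\nu\bigr)\;\ge\;\nu_{s,a}/H .
\]
For distributions $p,q$, we denote by $\|p/q\|_r$ the $L_r(q)$ norm of the density
of $p$ with respect to $q$. It is infinite if there is no density.

\paragraph{Policy parametrization.}
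Given features $\phi_{s,a}\in\R^m$, the log-linear policy with parameter
$\theta\in\R^m$ is $\pi_{s,a}(\theta)\propto\exp(\phi_{s,a}^\top\theta)$. Its
centered features are
$\bar\phi_{s,a}(\theta)=\phi_{s,a}-\sum_{a'}\pi_{s,a'}(\theta)\phi_{s,a'}$.
A superscript $(k)$ marks a quantity attached to $\pi^{(k)}=\pi(\theta^{(k)})$.

\paragraph{The comparator.}
Fix a policy $\pi^*$. Unless stated otherwise it need be neither optimal nor
log-linear. Put $P_*=P_{\pi^*}$ and
\[
d^*=d^{\pi^*}(\rho),\quad d^{(k)}=d^{\pi^{(k)}}(\rho),\quad
d^{*,k}=d^{\pi^{(k)}}(d^*),\quad
\delta_k=V_\rho(\pi^{(k)})-V_\rho(\pi^*).
\]
The mismatch coefficient is $\vartheta_\rho=H\|d^*/\rho\|_\infty\ge H$. Let
$\mathsf D_k(s)=\KL(\pi^*_s,\pi^{(k)}_s)$, and let $D>0$ be any number with
$\rho P_*^t\mathsf D_0\le D$ for all $t\ge0$. If $\theta^{(0)}=0$, one can take
$D=\log|\cA|$.

\section{NPG with Compatible Function Approximation}\label{sec:cfa}

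For a state-action distribution $\zeta$, define
\begin{align*}
L_Q(w,\theta,\zeta)&=\E_{(s,a)\sim\zeta}
\bigl(w^\top\phi_{s,a}-Q_{s,a}(\pi(\theta))\bigr)^2,\\
L_A(w,\theta,\zeta)&=\E_{(s,a)\sim\zeta}
\bigl(w^\top\bar\phi_{s,a}(\theta)-A_{s,a}(\pi(\theta))\bigr)^2 .
\end{align*}
We analyze the same two methods as \citet{yuan2023}:
\begin{equation}\label{eq:alg}
\theta^{(k+1)}=\theta^{(k)}-\eta_kw^{(k)},\qquad
w^{(k)}\approx w_\star^{(k)}\in\arg\min_w L\bigl(w,\theta^{(k)},\tilde d^{\,(k)}\bigr).
\end{equation}
The choice $L=L_Q$ gives Q-NPG, and $L=L_A$ gives NPG. The vectors $w^{(k)}$ may
be random. Neither they nor the features are assumed bounded.

\subsection{Formulation as Inexact Policy Mirror Descent}

Define the \emph{critic} by $\widehat Q^{(k)}_{s,a}=\phi_{s,a}^\top w^{(k)}$ for
Q-NPG, and by
$\widehat Q^{(k)}_{s,a}=\bar\phi_{s,a}(\theta^{(k)})^\top w^{(k)}+V^{(k)}_s$ for
NPG. Its error is $e^{(k)}=\widehat Q^{(k)}-Q^{(k)}$. Terms that do not depend on
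$a$ cancel in the normalization, so both methods satisfy
\begin{equation}\label{eq:pmd}
\pi^{(k+1)}_{s,a}\propto\pi^{(k)}_{s,a}\exp\bigl(-\eta_k\widehat Q^{(k)}_{s,a}\bigr),
\qquad
L(w^{(k)},\theta^{(k)},\zeta)=\E_{(s,a)\sim\zeta}\bigl(e^{(k)}_{s,a}\bigr)^2 .
\end{equation}

Our main schedule grows geometrically for $n$ iterations and is then constant:
\begin{equation}\label{eq:cap}
\eta_k=\bar\eta\,\gamma^{(n-k)_+/2},\qquad 0\le k<K .
\end{equation}
The \emph{selected iterate} $\widehat\pi$ is $\pi^{(k+1)}$, where
$k\in\{0,\dots,K-1\}$ is drawn independently with probability proportional to
$\eta_k$.

\section{Analysis of Q-NPG with Log-Linear Policies}\label{sec:qnpg}

\subsection{Analysis with Bounded Transfer Error}\label{sec:transfer}

The first three assumptions come from \citet{agarwal2021} and are Assumptions~1--3
of \citet{yuan2023}. Let $\tilde d^{\,*}_{s,a}=d^*_s/|\cA|$ and
$\Sigma_\zeta=\E_{(s,a)\sim\zeta}[\phi_{s,a}\phi_{s,a}^\top]$.

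\begin{assumption}[Statistical error]\label{ass:stat}
For all $k<K$,
\[
\E\bigl[L_Q(w^{(k)},\theta^{(k)},\tilde d^{\,(k)})
-L_Q(w^{(k)}_\star,\theta^{(k)},\tilde d^{\,(k)})\bigr]\le\epsilon_{\rm stat}.
\]
\end{assumption}

\begin{assumption}[Transfer error]\label{ass:bias}
For all $k<K$,
$\E\bigl[L_Q(w^{(k)}_\star,\theta^{(k)},\tilde d^{\,*})\bigr]\le\epsilon_{\rm bias}$.
\end{assumption}

\begin{assumption}[Relative condition number]\label{ass:cn}
$\Sigma_{\tilde d^{\,*}}\preceq\kappa_\nu\Sigma_\nu$ for some $\kappa_\nu<\infty$.
\end{assumption}

We abbreviate
\[
\epsilon=\sqrt{|\cA|}\Bigl(\sqrt{H\kappa_\nu\epsilon_{\rm stat}}
+\sqrt{\epsilon_{\rm bias}}\Bigr),\qquad F=2H\epsilon .
\]
The number $F$ is exactly the floor in Theorem~20 of \citet{agarwal2021}. Whenever
a step size involves $1/\epsilon$, we take the error bounds so that $\epsilon>0$.

\begin{assumption}[Concentrability of order $r$]\label{ass:conc}
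For some $r\in[2,\infty]$ there is $C_r<\infty$ such that
$\|d^{*,k}/d^*\|_r\le C_r$ almost surely for $1\le k\le K$.
\end{assumption}

To compare with \citet{yuan2023}, let $G_r$ be an almost sure bound on
$\|d^{(k)}/d^*\|_r$ for $1\le k\le K$. They assume that $\vartheta_\rho$ and
$C_\rho=G_2^2$ are finite. For $\eta_0$ large enough and
$\eta_{k+1}\ge\eta_k/\gamma$, their Theorem~1 states
\begin{equation}\label{eq:source}
\E[\delta_K]\le2H\bigl(1-1/\vartheta_\rho\bigr)^K
+F\bigl(1+\vartheta_\rho\sqrt{C_\rho}\bigr).
\end{equation}
Since $d^*\le(\vartheta_\rho/H)\rho$, we have
\begin{equation}\label{eq:compare}
Hd^{*,k}\le\vartheta_\rho\,d^{(k)},\qquad\text{so one can take}\qquad
HC_r\le\vartheta_\rho G_r .
\end{equation}
Their hypotheses therefore imply Assumption~\ref{ass:conc} with
$HC_2\le\vartheta_\rho\sqrt{C_\rho}$. Because $\cS$ is finite, they also imply it
for every $r>2$, with a possibly larger constant. Their sufficient condition
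$\rho_{\min}=\min_s\rho_s>0$ gives $C_\infty\le H/\rho_{\min}$ whatever the
iterates are.

Throughout the paper,
\[
\beta=\frac{r-2}{2r-2}\in\Bigl[0,\frac12\Bigr],\qquad
\text{with }\beta=\frac12\text{ for }r=\infty .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:stat}--\ref{ass:conc} hold for Q-NPG with the
step sizes~\eqref{eq:cap}, where $n=\lfloor K/4\rfloor$ and
$\bar\eta=\epsilon^{-1}\bigl(D/(KHC_r)\bigr)^{1-\beta}$. Then
\[
\E[V_\rho(\widehat\pi)]-V_\rho(\pi^*)\le
\frac{3H^2}{K}\,\gamma^{\lfloor K/4\rfloor/2}
+F\Bigl(1+3\,(HC_r)^{1-\beta}\Bigl(\frac DK\Bigr)^{\beta}\Bigr).
\]
\end{theorem}

Theorem~\ref{thm:main} compares with earlier bounds as follows.
\begin{itemize}\itemsep0pt
\item For every $r>2$, the factor multiplying $F$ tends to $1$. For $r=\infty$ and
$\epsilon\le1/2$, the gap is at most $2F$ after
\[
K=O\bigl(H\log(1/\epsilon)+HC_\infty D\bigr)
\]
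iterations. The bound of \citet{agarwal2021} needs order $\epsilon^{-2}$
iterations to reach $2F$, and \eqref{eq:source} never reaches it.
\item For $r=2$ we recover the floor in~\eqref{eq:source} up to a factor of $3$.
Theorem~\ref{thm:lower} shows that a bound using only the second moment cannot do
better in a number of iterations logarithmic in $1/\epsilon$.
\item The rate does not involve $\vartheta_\rho$, which may be infinite. In the
most favorable case for \eqref{eq:source}, namely $\vartheta_\rho=H$, our exponent
is smaller by a factor of $8$.
\end{itemize}

The cap $\bar\eta$ depends on $\epsilon$. This can be avoided by keeping a purely
geometric schedule, slowing its growth, and taking the best iterate.

\begin{theorem}\label{thm:geo}
Let $0<\lambda\le1/(5H)$. Suppose that Assumptions~\ref{ass:stat}--\ref{ass:conc}
hold with $r=\infty$ for Q-NPG with $\eta_k=(\lambda D/H)(1+\lambda)^k$. Then
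\[
\min_{1\le k\le K}\E[\delta_k]\le3H^2(1+\lambda)^{-K}
+F\bigl(1+2\sqrt{\lambda HC_\infty D}\bigr).
\]
\end{theorem}

For the last iterate we obtain a floor in which the exponent of $\vartheta_\rho$
falls from $1$ at $r=2$ to $0$ at $r=\infty$.

\begin{theorem}\label{thm:last}
Let $r\in[2,\infty]$ and $K\ge\vartheta_\rho$. Suppose that
Assumptions~\ref{ass:stat}--\ref{ass:cn} hold and $G_r<\infty$ for Q-NPG with the
step sizes~\eqref{eq:cap}, where $n=K-\lceil\vartheta_\rho\rceil$ and
$\bar\eta=\epsilon^{-1}\bigl(D/(\vartheta_\rho^2G_r)\bigr)^{1-\beta}$. Then
\[
\E[\delta_K]\le2H\gamma^{(K-\lceil\vartheta_\rho\rceil)/2}
+F\bigl(\sqrt2+8\,\vartheta_\rho^{1-2\beta}G_r^{1-\beta}D^\beta\bigr).
\]
\end{theorem}

Finally, both coefficients can be dropped if a sublinear rate suffices. We call
$\pi^*$ \emph{optimal} if it minimizes $V_s$ at every state.

\begin{theorem}\label{thm:sub}
Let $\pi^*$ be optimal. Suppose that Assumptions~\ref{ass:stat}--\ref{ass:cn} hold
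for Q-NPG with the constant step size $\eta=1/(2H^2)$. Then
\[
\frac1K\sum_{k=0}^{K-1}\E[\delta_k]\le\frac{3H^3D}{K}+F .
\]
\end{theorem}

Theorem~2 of \citet{yuan2023} has the same order in $K$ and allows any constant
step size, but it needs both coefficients and has the floor of~\eqref{eq:source}.

\subsection{Lower Bounds}\label{sec:lower}

A floor of order $F$ is unavoidable. Take one state, two actions with costs $0$
and $\sqrt2\,\epsilon\le1$, a constant feature and uniform $\nu$. The policy stays
uniform, $|\cA|\epsilon_{\rm bias}=\epsilon^2$, and the gap is $F/(2\sqrt2)$.

The concentrability term in Theorem~\ref{thm:main} is also unavoidable. In the
next two theorems the step sizes are arbitrary positive numbers fixed in advance.
They need not be monotone and may depend on all the parameters in the statement.
The regressions are solved exactly, so $\epsilon_{\rm stat}=0$.

\begin{theorem}\label{thm:lower}
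Let $\gamma\ge0.96$, $r\in[2,\infty]$, $C\ge4$, $0<D\le K$ and
$0<\epsilon\le D/(KCH^3)$. For any $\eta_0,\dots,\eta_{K-1}>0$ there are an MDP
with three actions, features, $\rho$, $\nu$, an optimal $\pi^*$, and an initial
policy with divergence bound $D$, such that $\vartheta_\rho=H$,
Assumptions~\ref{ass:stat}--\ref{ass:conc} hold with error level $\epsilon$ and
$C_r=G_r=C$, and Q-NPG satisfies
\[
\min_{0\le k\le K}\delta_k\ge
\frac{F}{3000}\,(HC)^{1-\beta}\Bigl(\frac DK\Bigr)^\beta .
\]
\end{theorem}

In this range of parameters, the concentrability term of Theorem~\ref{thm:main} is
thus sharp in $\epsilon$, $H$, $C_r$, $D$ and $K$ simultaneously. In particular,
the additive cost $HC_\infty D$ of reaching $O(F)$ cannot be reduced by more than
a constant factor.

\begin{theorem}\label{thm:nocov}
For any $\gamma\in(0,1)$, $K\ge1$ and $\eta_0,\dots,\eta_{K-1}>0$ there are an MDP
with two actions, features, $\rho$, $\nu$ and an optimal $\pi^*$ such that
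$\vartheta_\rho\le2H$, Assumptions~\ref{ass:stat}--\ref{ass:cn} hold with
$\epsilon_{\rm stat}=\epsilon_{\rm bias}=0$, and Q-NPG started from
$\theta^{(0)}=0$ satisfies
\[
\min_{0\le k\le K}\delta_k\ge\frac{\gamma H}{8K}.
\]
\end{theorem}

So no dimension-free linear rate holds without concentrability, even when $F=0$
and $\vartheta_\rho$ is nearly minimal. The order $1/K$ in Theorem~\ref{thm:sub}
is optimal.

\section{Analysis of NPG with Log-Linear Policies}\label{sec:npg}

For NPG we measure the error under the sampling distribution, as in Theorem~4 of
\citet{yuan2023}. In their notation, the next assumption holds with
$\bar\epsilon^{\,2}=\epsilon_{\rm stat}+\epsilon_{\rm approx}$.

\begin{assumption}[Statistical and approximation error]\label{ass:approx}
For some $\bar\epsilon>0$ and all $k<K$,
$\E\bigl[L(w^{(k)},\theta^{(k)},\tilde d^{\,(k)})\bigr]\le\bar\epsilon^{\,2}$.
\end{assumption}

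\begin{assumption}[State-action concentrability]\label{ass:sa}
Write $(\mu\circ\pi)_{s,a}=\mu_s\pi_{s,a}$ and
$\bar\pi^{(k)}=(\pi^{(k)}+\pi^{(k+1)})/2$. For some $r\in[2,\infty]$, almost surely
for all $k<K$,
\[
\bigl\|(d^*\circ\pi^*)/\tilde d^{\,(k)}\bigr\|_2\le C_\star,\qquad
\bigl\|(d^{*,k+1}\circ\bar\pi^{(k)})/\tilde d^{\,(k)}\bigr\|_r\le\widetilde C_r .
\]
\end{assumption}

Both constants can be taken to be at most $H/\min_{s,a}\nu_{s,a}$.

\begin{theorem}\label{thm:npg}
Suppose that Assumptions~\ref{ass:approx} and~\ref{ass:sa} hold for NPG with the
step sizes~\eqref{eq:cap}, where $n=\lfloor K/4\rfloor$ and
$\bar\eta=\bar\epsilon^{-1}\bigl(D/(KH\widetilde C_r)\bigr)^{1-\beta}$. Then
\[
\E[V_\rho(\widehat\pi)]-V_\rho(\pi^*)\le
\frac{3H^2}{K}\,\gamma^{\lfloor K/4\rfloor/2}
+H\bar\epsilon\Bigl(\frac43C_\star
+6\,(H\widetilde C_r)^{1-\beta}\Bigl(\frac DK\Bigr)^\beta\Bigr).
\]
The same holds for Q-NPG with $8/3$ in place of $4/3$, provided that $C_\star$
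also bounds $\|(d^*\circ\pi^{(k)})/\tilde d^{\,(k)}\|_2$.
\end{theorem}

\subsection{Discussion on the Coefficients}

The NPG floor of \citet{yuan2023} is
$H(\vartheta_\rho+1)\sqrt{C_\nu}\,(\sqrt{\epsilon_{\rm stat}}+\sqrt{\epsilon_{\rm approx}})$.
Their coefficient $\sqrt{C_\nu}$ bounds the same ratio as $C_\star$, and also the
ratio for the next iterate. For $r>2$ our limiting floor is
$\frac43HC_\star\bar\epsilon$. It contains no mismatch coefficient and involves
coverage of the comparator only. Coverage of the iterates governs how quickly this
floor is approached.

\begin{remark}[Uniform errors]\label{rem:sup}
If $|e^{(k)}_{s,a}|\le\epsilon\le1/2$ for all $k,s,a$, then Lemma~\ref{lem:cap}
below applies with $r=\infty$, $C=1$ and $\epsilon_1=2\epsilon$. It gives a gap of
$O(H\epsilon)$ after $O(H\log(|\cA|/\epsilon))$ iterations from $\theta^{(0)}=0$.
The linear rates of \citet{xiao2022} and \citet{johnson2023} for this error model
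have floors of order at least $H^2\epsilon$.
\end{remark}

\section{Related Work}

\subsection{Technical Contribution and Sources of the Ideas}

The three-point identity and the approximate monotonicity of values are used as in
\citet{xiao2022} and \citet{yuan2023}. Absorbing an error into the proximal term,
at a cost quadratic in the error, is standard in stochastic mirror descent.
\citet{lan2023} does this for policy mirror descent with supremum-norm errors and
the stationary distribution of an optimal policy. Propagating errors componentwise
along $P_*$ is classical in approximate dynamic programming
\citep{munos2003,scherrer2014}. Theorem~\ref{thm:sub} uses the small-loss
inequality for exponential weights \citep{cesa2006}.

Our upper bounds combine these tools in a recursion where the linear error term is
integrated only against $d^*$ (Lemma~\ref{lem:step}). Summing it with shifted
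weights (Lemma~\ref{lem:sum}) needs no sign condition on the gaps, and so covers
arbitrary comparators. The lower bounds use two further constructions. One makes
exact least squares reproduce any prescribed sequence of critics
(Lemma~\ref{lem:real}). The other uses errors on a rarely visited state to keep
the policy away from an optimal action, whatever the schedule.

\subsection{Finite-Time Analysis of the Natural Policy Gradient}

\paragraph{Distribution-free rates.}
\citet{johnson2023} prove the rate $\gamma^K$ with adaptive step sizes.
\citet{nanda2026} prove distribution-free linear convergence with prescribed step
sizes, through a Bellman recursion on averaged Q-functions, and extend it to
linear function approximation. Removing $\vartheta_\rho$ from the \emph{rate} is
therefore not new in itself. Our contribution concerns the \emph{floor} under
transfer error. By Theorem~\ref{thm:nocov}, a dimension-free linear rate with
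prescribed steps and no concentrability must use a stronger measure of error.

\paragraph{Mean-square errors.}
\citet{alfano2022} assume that the errors are also small under the iterates' own
distributions, and obtain a floor of order $\vartheta_\rho F$. The linear rates of
\citet{cayci2021} for entropy-regularized NPG and of \citet{alfano2023} for
general parametrizations have concentrability coefficients in their floors.
\citet{naskar2026} weaken the transfer error to a one-sided condition for a
modified NPG method, at a sublinear rate. Table~\ref{tab} lists the results
closest to ours.

\paragraph{Other algorithms.}
Small floors and fast rates are known to be compatible outside the log-linear
class. The PSDP$_\infty$ method of \citet{scherrer2014} achieves both with
non-stationary policies. The confident approximate policy iteration of
\citet{weisz2022} has a floor linear in $H$ under uniform errors, by deciding
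state by state whether to update.

\begin{table}[ht]
\centering\small
\caption{Guarantees for Q-NPG under bounded transfer error. Prefactors of the
rates are omitted, and our results are shown for $r=\infty$.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Rate & Remaining error & Iterate\\
\midrule
\citet{agarwal2021} & $1/\sqrt K$ & $F$ & best\\
\citet{yuan2023} & $(1-1/\vartheta_\rho)^K$ &
 $F(1+\vartheta_\rho\sqrt{C_\rho})$ & last\\
Theorem~\ref{thm:main} & $\gamma^{K/8}$ &
 $F(1+3\sqrt{HC_\infty D/K})$ & selected\\
Theorem~\ref{thm:last} & $\gamma^{(K-\lceil\vartheta_\rho\rceil)/2}$ &
 $F(\sqrt2+8\sqrt{G_\infty D})$ & last\\
Theorem~\ref{thm:sub} (optimal $\pi^*$) & $1/K$ & $F$ & average\\
Theorem~\ref{thm:lower} (lower bound) & &
 $\Omega(F\sqrt{HC_\infty D/K})$ & every\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Discussion}

With suitable step sizes, Q-NPG converges linearly to a floor arbitrarily close to
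that of \citet{agarwal2021}, and NPG satisfies an analogous bound. For Q-NPG we
determined the cost of concentrability up to an absolute constant.

Some questions remain. The floor $F$ is attained by a selected iterate, and we
have not shown that the last-iterate floor of Theorem~\ref{thm:last} is optimal
for $r>2$. The lower bounds do not cover step sizes chosen after seeing the
critic, and Theorem~\ref{thm:lower} uses a non-uniform initial policy. Both use a
distribution $\nu$ that covers the features but not all states, as
Assumption~\ref{ass:cn} permits, so they do not apply under the assumptions of
Section~\ref{sec:npg}.

\appendix

\section{Results Common to NPG and Q-NPG}

Let $\alpha=1-2/r\in[0,1]$, so that $\alpha(1-\beta)=\beta$. Put
\[
u_k=V^{(k)}-V(\pi^*),\qquad P_k=P_{\pi^{(k)}},\qquad R_k=(I-\gamma P_k)^{-1}.
\]
The matrix $R_k$ is nonnegative, and $\rho u_k=\delta_k$, $\rho R_k=Hd^{(k)}$,
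$d^*R_k=Hd^{*,k}$. The two effects of the critic's error are measured by
\[
f_k(s)=\bigl|\ip{e^{(k)}_s,\pi^*_s-\pi^{(k)}_s}\bigr|,\qquad
b_k(s)=\sum_a\bar\pi^{(k)}_{s,a}
\min\bigl\{2|e^{(k)}_{s,a}|,\ \eta_k(e^{(k)}_{s,a})^2\bigr\},
\]
where $\bar\pi^{(k)}=(\pi^{(k)}+\pi^{(k+1)})/2$. Since
$\min\{x,y\}\le x^{1-\alpha}y^\alpha$,
\begin{equation}\label{eq:interp}
b_k(s)\le2\eta_k^\alpha\sum_a\bar\pi^{(k)}_{s,a}|e^{(k)}_{s,a}|^{1+\alpha}.
\end{equation}

\subsection{The One Step Lemma}

\begin{lemma}\label{lem:step}
Every update of the form~\eqref{eq:pmd} satisfies
\begin{align}
u_{k+1}&\le u_k+R_{k+1}b_k,\label{eq:mono}\\
u_{k+1}&\le\gamma P_*u_k+\frac{\mathsf D_k-\mathsf D_{k+1}}{\eta_k}
+f_k+R_{k+1}b_k.\label{eq:rec}
\end{align}
\end{lemma}

\begin{proof}
Fix $s$. Write $\pi=\pi^{(k)}_s$ and $\pi'=\pi^{(k+1)}_s$, and drop the indices
$s,k$ from the other quantities. Taking logarithms in~\eqref{eq:pmd} gives, for
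every distribution $p$ on $\cA$, the three-point identity
\begin{equation}\label{eq:three}
\eta\ip{\widehat Q,\pi'-p}=\KL(p,\pi)-\KL(p,\pi')-\KL(\pi',\pi).
\end{equation}
Let $h_a=|\sqrt{\pi_a}-\sqrt{\pi'_a}|$. Then $\KL(\pi',\pi)\ge\sum_ah_a^2$ and
$|\pi_a-\pi'_a|\le\min\{2\bar\pi_a,\,2h_a\sqrt{\bar\pi_a}\}$. Also
$2h_a\sqrt{\bar\pi_a}\,|e_a|-h_a^2/\eta\le\eta\bar\pi_ae_a^2$. Hence
\begin{equation}\label{eq:absorb}
|\ip{e,\pi-\pi'}|-\frac{\KL(\pi',\pi)}\eta
\le\sum_a\Bigl(|e_a|\,|\pi_a-\pi'_a|-\frac{h_a^2}{\eta}\Bigr)\le b_k(s).
\end{equation}

With $p=\pi$, \eqref{eq:three} gives
$\ip{\widehat Q,\pi'-\pi}\le-\KL(\pi',\pi)/\eta$. So
$\ip{Q,\pi'-\pi}\le b_k(s)$ by~\eqref{eq:absorb}. By the Bellman equations,
$\ip{Q,\pi'-\pi}$ is the $s$-th entry of $(I-\gamma P_{k+1})(V^{(k+1)}-V^{(k)})$.
Multiplying by $R_{k+1}$ proves~\eqref{eq:mono}.

The Bellman equations also give
\[
V^{(k+1)}_s=\ip{Q,\pi'}+\gamma\bigl[P_{k+1}(u_{k+1}-u_k)\bigr](s),\qquad
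\ip{Q,\pi^*}=V_s(\pi^*)+\gamma[P_*u_k](s).
\]
By~\eqref{eq:three} with $p=\pi^*$ and by~\eqref{eq:absorb},
\[
\ip{Q,\pi'-\pi^*}=\ip{\widehat Q,\pi'-\pi^*}+\ip{e,\pi^*-\pi}+\ip{e,\pi-\pi'}
\le\frac{\mathsf D_k(s)-\mathsf D_{k+1}(s)}\eta+f_k(s)+b_k(s).
\]
Combining these three relations with~\eqref{eq:mono} and
$I+\gamma P_{k+1}R_{k+1}=R_{k+1}$ proves~\eqref{eq:rec}.
\end{proof}

\subsection{Summing the Recursion}

\begin{lemma}\label{lem:sum}
Suppose that $\eta_{k+1}/\eta_k$ is nonincreasing in $k$. Let
$p_k=\eta_k/\sum_{j<K}\eta_j$ for $k<K$, and $p_k=0$ for $k\ge K$. Then
\begin{equation}\label{eq:sum}
\sum_{k<K}p_k\delta_{k+1}\le\Bigl(H+\frac D{\eta_0}\Bigr)\sum_{t\ge0}\gamma^tp_t
+\sum_{k<K}\mu_k\bigl(f_k+R_{k+1}b_k\bigr),
\end{equation}
where $\mu_k=\sum_{t\ge0}p_{k+t}\gamma^t\rho P_*^t$. Moreover,
$\mu_k\le H(\max_jp_j)\,d^*$.
\end{lemma}

\begin{proof}
Let $S_t=\sum_{k\ge0}p_{k+t}u_{k+1}$. Then $S_K=0$ and
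$\sum_kp_{k+t}u_k=p_tu_0+S_{t+1}$. For each $t$, the sequence
$k\mapsto p_{k+t}/\eta_k$ is nonnegative and nonincreasing. Since
$\mathsf D_k\ge0$, summation by parts gives
\[
\sum_k\frac{p_{k+t}}{\eta_k}(\mathsf D_k-\mathsf D_{k+1})\le
\frac{p_t}{\eta_0}\mathsf D_0 .
\]
Multiply~\eqref{eq:rec} by $p_{k+t}$, sum over $k$, and use $u_0\le H\mathbf1$:
\[
S_t\le\gamma P_*S_{t+1}+p_t\Bigl(H\mathbf1+\frac{\mathsf D_0}{\eta_0}\Bigr)
+\sum_kp_{k+t}(f_k+R_{k+1}b_k).
\]
Multiply on the left by $\gamma^t\rho P_*^t$ and sum over $t<K$. The terms in $S$
telescope, which gives~\eqref{eq:sum}. The last claim follows from
$\sum_t\gamma^t\rho P_*^t=Hd^*$.
\end{proof}

The schedule~\eqref{eq:cap} satisfies the hypothesis of Lemma~\ref{lem:sum}. With
$N=K-n$, it has $\sum_j\eta_j\ge N\bar\eta$ and $\eta_t\le\eta_0\gamma^{-t/2}$.
Since $(1-\sqrt\gamma)^{-1}\le2H$, we get
\begin{equation}\label{eq:init}
p_k\le\frac{\gamma^{(n-k)_+/2}}N,\qquad
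\Bigl(H+\frac D{\eta_0}\Bigr)\sum_t\gamma^tp_t
\le\frac{2H}N\Bigl(H\gamma^{n/2}+\frac D{\bar\eta}\Bigr).
\end{equation}

\begin{lemma}\label{lem:cap}
Let $\epsilon_1,\epsilon,C>0$ be any numbers. Use~\eqref{eq:cap} with
$n=\lfloor K/4\rfloor$ and $\bar\eta=\epsilon^{-1}(D/(KHC))^{1-\beta}$. Suppose
that for all $k<K$,
\[
\E[d^*f_k]\le\epsilon_1,\qquad
\E[d^{*,k+1}b_k]\le2C\bar\eta^\alpha\epsilon^{1+\alpha}.
\]
Then
\[
\E[V_\rho(\widehat\pi)]-V_\rho(\pi^*)\le\frac{3H^2}K\gamma^{n/2}
+\frac43H\epsilon_1+6H\epsilon\,(HC)^{1-\beta}(D/K)^\beta .
\]
\end{lemma}

\begin{proof}
Here $N\ge3K/4$, so $\mu_k\le\frac{4H}{3K}d^*$. Put $x=\bar\eta\epsilon$. By
\eqref{eq:sum}, \eqref{eq:init} and $d^*R_{k+1}=Hd^{*,k+1}$, the left side is at
most
\[
\frac{8H^2}{3K}\gamma^{n/2}+\frac43H\epsilon_1
+\frac83H\epsilon\Bigl(\frac D{Kx}+HCx^\alpha\Bigr).
\]
Both terms in the parentheses equal $(HC)^{1-\beta}(D/K)^\beta$.
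\end{proof}

\section{Proofs of Section~\ref{sec:transfer}}

Let $\sigma_k(s)$ be the Euclidean norm of $e^{(k)}_s\in\R^{\cA}$. Two probability
vectors are at Euclidean distance at most $\sqrt2$, so $f_k\le\sqrt2\,\sigma_k$.

\begin{lemma}\label{lem:err}
Under Assumptions~\ref{ass:stat}--\ref{ass:cn}, $\E[d^*\sigma_k^2]\le\epsilon^2$
for all $k<K$. If a random state distribution $\mu$ satisfies $\|\mu/d^*\|_r\le C$
almost surely, then $\E[\mu b_k]\le2C\eta_k^\alpha\epsilon^{1+\alpha}$.
\end{lemma}

\begin{proof}
Let $v=w^{(k)}-w^{(k)}_\star$. By Assumption~\ref{ass:cn} and
$\nu\le H\tilde d^{\,(k)}$,
\[
v^\top\Sigma_{\tilde d^{\,*}}v\le H\kappa_\nu\,v^\top\Sigma_{\tilde d^{\,(k)}}v .
\]
By the normal equations, the last quadratic form is the excess risk in
Assumption~\ref{ass:stat}. Now
$e^{(k)}_{s,a}=\phi_{s,a}^\top v+(\phi_{s,a}^\top w^{(k)}_\star-Q^{(k)}_{s,a})$
and $d^*\sigma_k^2=|\cA|\,\E_{(s,a)\sim\tilde d^{\,*}}(e^{(k)}_{s,a})^2$.
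Minkowski's inequality and Assumption~\ref{ass:bias} give the first claim.

By~\eqref{eq:interp}, $b_k\le2\eta_k^\alpha\sigma_k^{1+\alpha}$. The exponent
conjugate to $r$ is $2/(1+\alpha)$, so H\"older's inequality gives
$\mu\sigma_k^{1+\alpha}\le C(d^*\sigma_k^2)^{(1+\alpha)/2}$. Jensen's inequality
gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:err} with $\mu=d^{*,k+1}$, and since $\eta_k\le\bar\eta$, the
hypotheses of Lemma~\ref{lem:cap} hold with $\epsilon_1=\sqrt2\,\epsilon$ and
$C=C_r$. It remains to note that $\frac43\sqrt2\,H\epsilon\le F$ and
$6H\epsilon=3F$. \qed

\subsection{Proof of Theorem~\ref{thm:geo}}

Let $q=1+\lambda$. From $\lambda\le1/(5H)$ we get $1-\gamma q\ge4/(5H)$ and
$1-\gamma q^2\ge1/(2H)$. Apply Lemma~\ref{lem:sum} to the first $J$ iterations,
where $1\le J\le K$. Their step sizes sum to $W=(D/H)(q^J-1)$, and
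$p_{k+t}\le q^tp_k$. The first term on the right of~\eqref{eq:sum} is at most
\[
\frac{5H}4\cdot\frac{(1+\lambda)D}W\le\frac{3H^2}{2(q^J-1)} .
\]
By the Cauchy--Schwarz inequality over $(t,s)$,
\[
\mu_kf_k\le p_k\Bigl(\sum_t\gamma^tq^{2t}\Bigr)^{1/2}(Hd^*f_k^2)^{1/2}
\le2Hp_k(d^*\sigma_k^2)^{1/2}.
\]
Hence $\sum_k\E[\mu_kf_k]\le F$. Next, $b_k\le\eta_k\sigma_k^2$ and
$\mu_kR_{k+1}\le H^2C_\infty(\eta_{J-1}/W)\,d^*$. With
$\xi=\epsilon\sqrt{\lambda C_\infty D/H}$, this gives
\[
\sum_{k<J}\E[\mu_kR_{k+1}b_k]\le H^2C_\infty\eta_{J-1}\epsilon^2=H^2\xi^2q^{J-1}.
\]
Therefore
\[
\min_{1\le k\le K}\E[\delta_k]\le F+H^2\Bigl(\frac3{2(q^J-1)}+\xi^2q^{J-1}\Bigr).
\]
The claimed bound equals $F+H^2(3q^{-K}+4\xi)$. If $q^K<2$ or $\xi>1/2$, it
follows from $\delta_k\le H$. Otherwise take the smallest $J$ with
$q^J\ge\min\{q^K,1/\xi\}$. Then $1\le J\le K$ and $q^J\ge2$. So the first term in
the parentheses is at most $3q^{-J}\le3q^{-K}+3\xi$, and the second is at most
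$\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:last}}

Write $\vartheta=\vartheta_\rho$ and $N=\lceil\vartheta\rceil$, so that
$H\le\vartheta\le N$. We first sharpen the bound on $\mu_k$. Since
$\gamma d^*P_*=d^*-\rho/H\le(1-1/\vartheta)d^*$,
\[
\sum_{t\ge j}\gamma^t\rho P_*^t=Hd^*(\gamma P_*)^j\le H(1-1/\vartheta)^jd^* .
\]
Also $p_{k+t}\le p_k+\sum_{j=1}^t(p_{k+j}-p_{k+j-1})_+$. Hence
$\mu_k\le H\chi_kd^*$ with
\[
\chi_k=p_k+\sum_{j\ge1}(p_{k+j}-p_{k+j-1})_+(1-1/\vartheta)^j .
\]
The positive increments of $(p_k)$ sum to at most $1/N$. Thus
$\sum_k\chi_k\le1+(\vartheta-1)/N\le2$.

Let $\Gamma=2G_r\bar\eta^\alpha\epsilon^{1+\alpha}$. Lemma~\ref{lem:err} gives
$\E[d^{(k+1)}b_k]\le\Gamma$, and \eqref{eq:compare} then gives
$\E[d^*R_{k+1}b_k]\le\vartheta\Gamma$. By \eqref{eq:sum} and~\eqref{eq:init},
\[
\sum_kp_k\E[\delta_{k+1}]\le2H\gamma^{n/2}+\frac{2HD}{\vartheta\bar\eta}
+2H\bigl(\sqrt2\,\epsilon+\vartheta\Gamma\bigr).
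\]
By~\eqref{eq:mono}, $\E[\delta_K]\le\E[\delta_{k+1}]+(K-1-k)H\Gamma$. By
\eqref{eq:init},
\[
\sum_kp_k(K-1-k)\le N-1+\frac1N\sum_{j\ge1}j\gamma^{j/2}
\le\vartheta+\frac{4H^2}N\le5\vartheta .
\]
With $x=\bar\eta\epsilon$, we conclude that
\[
\E[\delta_K]\le2H\gamma^{n/2}
+F\Bigl(\sqrt2+\frac D{\vartheta x}+7\vartheta G_rx^\alpha\Bigr).
\]
Both $D/(\vartheta x)$ and $\vartheta G_rx^\alpha$ equal
$\vartheta^{1-2\beta}G_r^{1-\beta}D^\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}

We use the notation of the proof of Lemma~\ref{lem:step}. Since $\pi^*$ is
optimal, $\ell_a=Q_a-V_s(\pi^*)$ lies in $[0,H]$. Moreover $\ip{\ell,\pi}=u_k(s)$.
The variational formula for the KL divergence, with $e^{-y}\le1-y+y^2/2$ for
$y\ge0$, gives
\[
\ip{Q,\pi-\pi'}-\frac{\KL(\pi',\pi)}\eta
\le\ip{\ell,\pi}+\frac1\eta\log\sum_a\pi_ae^{-\eta\ell_a}
\le\frac\eta2\sum_a\pi_a\ell_a^2\le\frac{u_k(s)}{4H}.
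\]
By~\eqref{eq:three},
\[
\ip{Q,\pi'-\pi^*}+\frac{\KL(\pi',\pi)}\eta\le
\frac{\mathsf D_k(s)-\mathsf D_{k+1}(s)}\eta+\sqrt2\,\sigma_k(s).
\]
Add the two inequalities and use $\ip{Q,\pi-\pi^*}=[u_k-\gamma P_*u_k](s)$. With
$z=1-1/(4H)$,
\[
(zI-\gamma P_*)u_k\le\frac{\mathsf D_k-\mathsf D_{k+1}}\eta+\sqrt2\,\sigma_k .
\]
Multiply by the nonnegative row vector $\mu=\sum_t\gamma^tz^{-t-1}\rho P_*^t$. The
left side becomes $\delta_k$. Since $z-\gamma=3/(4H)$, we have
$\mu\mathsf D_0\le4HD/3$. Since $z^2-\gamma\ge1/(2H)$, the Cauchy--Schwarz
inequality gives
\[
\mu\sigma_k\le(z^2-\gamma)^{-1/2}(Hd^*\sigma_k^2)^{1/2}
\le\sqrt2\,H(d^*\sigma_k^2)^{1/2}.
\]
Averaging over $k<K$ and applying Lemma~\ref{lem:err} gives the bound
$8H^3D/(3K)+F$. \qed

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Realizing Prescribed Critics}

\begin{lemma}\label{lem:real}
Fix an MDP on states $\cS_0$ with $|\cA|\ge2$, an initial policy with positive
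entries, step sizes $\eta_0,\dots,\eta_{K-1}>0$, and arrays
$q^{(0)},\dots,q^{(K-1)}\in\R^{\cS_0\times\cA}$. One can add finitely many states,
unreachable from $\cS_0$, and choose features, $\nu$ and $\theta^{(0)}$ with
$\Sigma_\nu\succ0$, so that the following holds. On $\cS_0$, Q-NPG with
$w^{(k)}=w^{(k)}_\star$ starts from the given policy and has
$\widehat Q^{(k)}=q^{(k)}$ for all $k<K$. If the given policy is uniform, one can
take $\theta^{(0)}=0$.
\end{lemma}

\begin{proof}
The numbers $W_k=\sum_{j<k}\eta_j$ are distinct. For $0\le k<K$, let
\[
h_k(g)=\frac{g}{1+(|\cA|-1)e^{gW_k}} .
\]
These functions are real analytic on $(0,\infty)$. As $g\to\infty$, $h_k(g)$ is
asymptotic to a positive multiple of $ge^{-gW_k}$. So they are linearly
independent on $(0,\infty)$, and by analyticity on $(0,1]$. Hence there are
$g_1,\dots,g_K\in(0,1]$ for which the matrix $[h_k(g_j)]$ is invertible. For each
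$i\in\cS_0\times\cA$, choose $\chi_{i1},\dots,\chi_{iK}$ with
$q^{(k)}_i=\sum_j\chi_{ij}h_k(g_j)$ for all $k<K$. For $\tau>0$ small enough we
can define
\[
t_{ij}=\tau\chi_{ij}\quad(1\le j\le K),\qquad
t_{i0}=\Bigl(\gamma\tau-\tau^2\sum_{j=1}^K\chi_{ij}^2\Bigr)^{1/2}.
\]

Give each pair $i\in\cS_0\times\cA$ its own coordinate vector $\mathbf e_i$ as
feature, and add the following states.
\begin{itemize}\itemsep0pt
\item An absorbing \emph{sink}, with zero costs and zero features.
\item \emph{Clocks} $j=1,\dots,K$. At clock $j$, one action costs $g_j$ and the
others cost $0$. All actions lead to the sink. Each clock-action pair has its own
new coordinate vector as feature.
\item \emph{Relays} $(i,j)$ for $0\le j\le K$. Every action at this relay has cost
$0$ and feature $t_{ij}\mathbf e_i$. It leads to clock $j$, or to the sink if
$j=0$.
\end{itemize}
Let $\nu$ be uniform on the state-action pairs of the added states. Then
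$\Sigma_\nu$ is diagonal with positive diagonal entries. Set the clock coordinates
of $\theta^{(0)}$ to zero, and use the other coordinates to represent the given
policy.

The distribution $\tilde d^{\,(k)}$ vanishes on $\cS_0\times\cA$. It gives all
relay-action pairs the same mass, because no transition enters a relay. The loss
$L_Q$ separates over coordinates. The clock coordinates are fitted exactly, so by
induction the value of clock $j$ at iteration $k$ is $h_k(g_j)$. The least squares
solution in coordinate $i$ is therefore
\[
\frac{\sum_{j\ge1}t_{ij}\,\gamma h_k(g_j)}{\sum_{j\ge0}t_{ij}^2}
=\frac{\gamma\tau q^{(k)}_i}{\gamma\tau}=q^{(k)}_i .\qedhere
\]
\end{proof}

In the next two proofs $\rho$ is supported on $\cS_0$, so the added states do not
affect $\delta_k$, $d^*$, $\vartheta_\rho$, $D$, the transfer error or
concentrability. We extend $\pi^*$ to them optimally. Assumption~\ref{ass:stat}
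holds with $\epsilon_{\rm stat}=0$, and Assumption~\ref{ass:cn} holds because
$\Sigma_\nu\succ0$. It thus suffices to describe an MDP and a sequence of critics
for the update~\eqref{eq:pmd}.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The MDP.}
Note that $H\ge25$. Define
\[
\rho_1=\frac D{4KH},\qquad
\rho_2=\Bigl(\frac{2\rho_1}C\Bigr)^{2(1-\beta)},\qquad
\omega=\frac\epsilon{3\sqrt{\rho_2}},\qquad B=\gamma H\omega,\qquad M=\frac{HB}{48}.
\]
Then $\rho_2\le\rho_1\le1/100$. Since $\sqrt{\rho_2}\ge D/(2KHC)$, the bound on
$\epsilon$ gives $\omega\le H^{-2}$. Hence $B/2\le M\le1$.

There are states $s_0,s_1,s_2$, with $\rho$-masses $1-\rho_1-\rho_2$, $\rho_1$ and
$\rho_2$, and actions $0,1,2$.
\begin{itemize}\itemsep0pt
\item The state $s_0$ is absorbing and has zero costs.
\item The state $s_2$ is absorbing. Action $0$ costs $\omega$ there, and the others
cost $0$.
\item At $s_1$, action $0$ costs $0$ and stays at $s_1$. Action $1$ costs $M-B/2$
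and leads to $s_2$. Action $2$ costs $M$ and leads to $s_0$.
\end{itemize}
Let $\pi^*$ be uniform at $s_0$, play $0$ at $s_1$ and play $1$ at $s_2$. It has
value zero and $P_*=I$. So it is optimal, $d^*=\rho$, $\vartheta_\rho=H$ and
$d^{*,k}=d^{(k)}$. For every policy $\pi$, the ratio $d^\pi(\rho)/\rho$ is at most
$2+(\rho_1/\rho_2)\mathbf1_{s_2}$. Since $1-1/r=1/(2(1-\beta))$, its $L_r(\rho)$
norm is at most $2+\rho_1\rho_2^{1/r-1}=2+C/2\le C$.

\paragraph{Two auxiliary sequences.}
Call an index $k<K$ \emph{long} if $\eta_k\omega\ge9$, and call $K$ long as well.
We construct $(v_k,x_k)_{0\le k\le K}$ with $x_0=H/2$ and
$x_{k+1}=x_k-\eta_kBv_k$ such that
\begin{enumerate}\itemsep0pt
\item[(a)] $|v_k|\le1/4$ for all $k$, and $|v_{k+1}-v_k|\le\omega\eta_k/4$ for $k<K$;
\item[(b)] $|x_k|\ge H/4$ and $v_kx_k\ge0$ for all $k$;
\item[(c)] $|v_k|\ge1/8$ whenever $k$ is long.
\end{enumerate}
Split $\{0,\dots,K\}$ into consecutive blocks $\{i,\dots,j\}$ in which $j$ is the
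only long index. We treat the blocks in order and maintain $|x_i|\ge H/2$ at the
start of each. On a block, set
\[
v_k=\varsigma\,\mathrm{sgn}(x_i)\,\psi_k,\qquad
\psi_k=\Bigl(1-\omega\sum_{l=k}^{j-1}\eta_l\Bigr)_+,
\]
where $\varsigma\in\{1/8,1/4\}$ is chosen below. Since $\psi_j=1$, (c) holds.

The indices $i\le k<j$ with $\psi_k>0$ have total step size less than $1/\omega$.
So $|x_k-x_i|\le B/(4\omega)\le H/4$ on the block, which gives (b).

If $j<K$, the two choices of $\varsigma$ give values of $x_{j+1}$ that differ by
at least $B\eta_j/8\ge9\gamma H/8\ge H$. We choose one with $|x_{j+1}|\ge H/2$. If
$j=K$, we choose either.

Within a block, (a) follows from $|\psi_{k+1}-\psi_k|\le\omega\eta_k$. Between
blocks, $|v_{j+1}-v_j|\le1/2\le\omega\eta_j/4$.

\paragraph{The critics.}
We arrange that
\[
\pi^{(k)}_{s_2}=\bigl(\tfrac12+v_k,\ \tfrac14-\tfrac{v_k}2,\ \tfrac14-\tfrac{v_k}2\bigr).
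\]
For $k=0$ this defines the initial policy at $s_2$. Let
$y(v)=\log\frac{1/2+v}{1/2-v}$. Take every critic to be exact, except for the
entry
\[
e^{(k)}_{s_2,0}=\frac{y(v_k)-y(v_{k+1})}{\eta_k}-\omega .
\]
At $s_2$, the Q-value of action $0$ exceeds the other two by $\omega$. So this
critic moves the log-odds of action $0$ from $y(v_k)$ to $y(v_{k+1})$, as
required. On $[-1/4,1/4]$ we have $|y'|\le16/3$, so (a) gives
$|e^{(k)}_{s_2,0}|\le3\omega$. The transfer error is at most
$\rho_2(3\omega)^2/3=\epsilon^2/|\cA|$. Thus the error level is $\epsilon$.

\paragraph{The policy at $s_1$.}
Write $\pi_a=\pi^{(k)}_{s_1,a}$ and $\Lambda_k=\log(\sqrt{\pi_1\pi_2}/\pi_0)$.
Initialize $s_1$ with $\log(\pi_1/\pi_2)=x_0$ and $\Lambda_0=KH/2$, and initialize
$s_0$ uniformly. Then
\[
\mathsf D_0(s_0)=0,\qquad
\mathsf D_0(s_1)\le\Lambda_0+\frac{x_0}2+\log3\le KH,\qquad
\mathsf D_0(s_2)\le\log8\le KH .
\]
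Hence $\rho P_*^t\mathsf D_0\le2\rho_1KH\le D$.

The Q-values of actions $1$ and $2$ at $s_1$ are $M+Bv_k$ and $M$. By induction,
$\log(\pi_1/\pi_2)=x_k$ for all $k$. Let
\[
\bar Q=M+\frac{Bv_k}{1+e^{-x_k}}\in\Bigl[\frac M2,\frac{3M}2\Bigr]
\]
be the mean of these two Q-values with weights proportional to $(\pi_1,\pi_2)$.
The value $V=V^{(k)}_{s_1}$ satisfies $V=\pi_0\gamma V+(1-\pi_0)\bar Q$. Therefore
\[
V\ge(1-\pi_0)\bar Q,\qquad \bar Q-\gamma V=\frac{\bar Q}{H(1-\gamma\pi_0)}.
\]
The Q-value of action $0$ is $\gamma V$, so
\begin{equation}\label{eq:drift}
\frac{\Lambda_{k+1}-\Lambda_k}{\eta_k}=\gamma V-M-\frac{Bv_k}2
=\frac{Bv_k}2\tanh\frac{x_k}2-\frac{\bar Q}{H(1-\gamma\pi_0)} .
\end{equation}

We show by induction that $\Lambda_k\ge(K-k)H/2$ for $k\le K$. If $\Lambda_k\ge0$,
then $\pi_0\le\sqrt{\pi_1\pi_2}\le(1-\pi_0)/2$, so $\pi_0\le1/3$. The term
subtracted on the right of~\eqref{eq:drift} is then at most $9M/(4H)=3B/64$. The
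other term is nonnegative by (b). If $k$ is long, it is at least $3B/64$, by (c)
and $\tanh(H/8)\ge3/4$. So $\Lambda_{k+1}\ge\Lambda_k$ when $k$ is long. Otherwise,
\[
\Lambda_{k+1}\ge\Lambda_k-\frac9\omega\cdot\frac{3B}{64}\ge\Lambda_k-\frac H2 .
\]
This completes the induction.

Consequently $\pi_0\le1/3$ and $V\ge M/3$ for every $k\le K$. We obtain
\[
\delta_k\ge\frac{\rho_1M}3
=\frac{\gamma H^2\epsilon}{432}\,\rho_1^{\beta}\Bigl(\frac C2\Bigr)^{1-\beta}
=\frac{\gamma F}{864\cdot2^{1+\beta}}\,(HC)^{1-\beta}\Bigl(\frac DK\Bigr)^\beta .
\]
Since $\gamma\ge0.96$ and $\beta\le1/2$, we have
$\gamma/(864\cdot2^{1+\beta})\ge1/3000$. \qed

\subsection{Proof of Theorem~\ref{thm:nocov}}

Take absorbing states $y_0,\dots,y_K$, at each of which action $0$ costs $1$ and
action $1$ costs $0$. Add states $s_1,\dots,s_K$ with zero costs. At $s_j$, action
$0$ leads to $y_0$ and action $1$ leads to $y_j$. Let $\rho$ give mass $1/2$ to
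$y_0$ and $1/(2K)$ to each $s_j$.

The policy $\pi^*$ that plays $0$ at each $s_j$ and $1$ at each $y_j$ has value
zero, so it is optimal. It satisfies $d^*\le2\rho$. Thus $\vartheta_\rho\le2H$,
and $d^*$ vanishes on $y_1,\dots,y_K$.

Start from the uniform policy. Take the critics to be exact, with one exception
for each $1\le j\le K$. At state $y_j$ and iteration $j-1$, use
\[
\widehat Q^{(j-1)}_{y_j}=-\frac1{\eta_{j-1}}\sum_{k<j-1}\eta_k\widehat Q^{(k)}_{y_j},
\]
which makes $\pi^{(j)}_{y_j}$ uniform. The transfer error is zero.

For $k\le j-1$, the policies at $y_j$ and $y_0$ agree, so the two actions at $s_j$
have equal Q-values. Hence $\pi^{(j)}_{s_j}$ is uniform too. It follows that
$V^{(j)}_{y_j}=H/2$ and $V^{(j)}_{s_j}\ge\gamma H/4$, so
$\delta_j\ge\gamma H/(8K)$. Finally, the state $y_0$ alone gives
$\delta_0\ge H/4$. \qed

\section{Proof of Section~\ref{sec:npg}}

\subsection{Proof of Theorem~\ref{thm:npg}}

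Let $\mathcal E_k=L(w^{(k)},\theta^{(k)},\tilde d^{\,(k)})$. By~\eqref{eq:pmd},
this is the squared $L_2(\tilde d^{\,(k)})$ norm of $e^{(k)}$.

For NPG, the centered features and the advantages both have mean zero under
$\pi^{(k)}_s$, so $\ip{e^{(k)}_s,\pi^{(k)}_s}=0$. By the Cauchy--Schwarz
inequality,
\[
d^*f_k\le\sum_{s,a}d^*_s\pi^*_{s,a}|e^{(k)}_{s,a}|\le C_\star\sqrt{\mathcal E_k}.
\]
For Q-NPG, we bound the terms with $\pi^*$ and $\pi^{(k)}$ separately and get
$d^*f_k\le2C_\star\sqrt{\mathcal E_k}$. For both methods, \eqref{eq:interp} and
H\"older's inequality give
\[
d^{*,k+1}b_k\le2\bar\eta^\alpha\,\widetilde C_r\,\mathcal E_k^{(1+\alpha)/2}.
\]
By Jensen's inequality and Assumption~\ref{ass:approx}, Lemma~\ref{lem:cap} applies
with $\epsilon=\bar\epsilon$ and $C=\widetilde C_r$. We take
$\epsilon_1=C_\star\bar\epsilon$ for NPG and $\epsilon_1=2C_\star\bar\epsilon$ for
Q-NPG. \qed

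\end{document}
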